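# Understanding Label Noise in Interpolating Kernel Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel machines trained to zero square loss memorize every mislabeled example, yet they often classify almost as well as the Bayes rule. For a fixed data distribution they are known to be inconsistent under the square loss, but the existing bounds do not explain why the damage is small. We determine its size by letting the sample size tend to infinity and tracking the dependence on the intrinsic dimension $d$. Our analysis covers the Laplace kernel under general input densities on a manifold, and the ReLU neural tangent kernel (NTK) under uniform inputs on the sphere. If labels are flipped with probability $\rho\in(0,1/2)$, the limiting excess misclassification rate is
$$\exp\Big(-(1+o(1))\,\frac{(1-2\rho)^2}{8\rho(1-\rho)}\,d\Big),\qquad d\to\infty,$$
for every measurable target concept. The upper bound extends to Massart noise, and polynomial bounds hold under Tsybakov noise. For regression with noise variance $\sigma^2$, the limiting excess risk on the sphere is $(1+o(1))\sigma^2/d$, which confirms a statistical physics prediction together with its constant.

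## 1 Introduction

Fitting the training data exactly has become routine in classification. Belkin, Ma and Mandal [4] found that Laplace kernel classifiers stay close to the Bayes error even when they interpolate heavily corrupted labels, and argued that existing generalization bounds cannot account for this. The same question arises for wide ReLU networks, whose square loss training is described by the NTK [14].

Three aspects of this phenomenon have lacked a rigorous explanation.

**Price of memorization** Rakhlin and Zhai [20] proved that Laplace interpolation is inconsistent in fixed dimension. This result has been extended considerably [9, 13, 15]. These lower bounds leave open whether the resulting classifier is nearly optimal or nearly useless.

**Blessing of dimensionality** Belkin, Hsu and Mitra [3] showed that piecewise linear interpolation on a triangulation has a limiting excess error that is exponentially small in $d$ under Massart noise. That rule averages $d+1$ labels with nonnegative weights. A kernel machine combines all $n$ labels with signed weights, so their argument does not apply to it.

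**Gaussian predictions** Using a nonrigorous Gaussian model for the eigenfunctions, Mallinar et al. [18] predicted a limiting square risk of $\alpha\sigma^2$ for eigenvalues $i^{-\alpha}$. For the Laplace kernel and the NTK, this means an excess of $\sigma^2/d$. Actual eigenfunctions are far from Gaussian, and the rigorous upper bounds of Barzilai and Shamir [2] grow with $n$.

We address all three. Our contributions are the following.

- <u>Misclassification error</u>: Under Massart noise, the limiting excess error is exponentially small in $d$. We identify the exponent and prove a matching lower bound for random label flips. No smoothness of the conditional probability or of the decision boundary is needed.
- <u>Square loss error</u>: The prediction of [18] is correct up to a factor that tends to one with $d$.
- <u>Interpolation weights</u>: Outside an event of probability $d^{-cd}$, the vector of weights that the interpolant puts on the labels has squared norm $(1+o(1))/d$. Almost all of this norm comes from very small entries.

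Benign overfitting of kernels is well understood when $n$ is polynomial in $d$ [17, 19]. There, as in linear regression [1], the high-frequency part of the Gram matrix is close to a multiple of the identity and acts as a ridge penalty. We use this idea too. When $n\to\infty$ first, however, the sample contains very close pairs, and the approximation fails in operator norm.

Several other ideas in our proofs have precedents. Our approximate weights are given by the equivalent kernel of spline smoothing [21]. We correct them using fresh batches of samples, as in the golfing scheme [12] and multilevel Monte Carlo approximation [16]. Bounds in terms of nearest neighbor distances appear in [9, 20]. The passage from the sphere to general distributions is a form of the screening effect in kriging [22].

Section 2 fixes the setting and Section 3 states the results. Section 4 treats several classes, and Section 5 concludes. All proofs are in the Appendix.

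## 2 Preliminaries

**Notation** We write $|\cdot|$ for the Euclidean norm, $e_i$ for the standard basis vectors, and $k_x=k(x,\cdot)$. The positive constants $c,C,d_0$ depend only on the kernel exponent $\beta$ defined below, and may change from line to line. We always assume $d\ge d_0$.

**Classification problem settings** Let $(X_i,Y_i)$, $0\le i\le n$, be i.i.d. with $Y_i\in\{-1,1\}$. Index $0$ is the test example. Let $P_X$ be the law of the inputs and $f^*(x)=\mathbb E[Y\mid X=x]$, which may be any measurable function with values in $[-1,1]$. The expected excess error of a predictor $\hat f_n$ is
$$R_n=\mathbb E\Big[\,|f^*(X_0)|\;\mathbb I\{\operatorname{sign}\hat f_n(X_0)\neq\operatorname{sign}f^*(X_0)\}\Big].$$

**Definition 2.1 (Noise conditions).** Massart's condition with margin $h$ means that $|f^*(X)|\ge h$ almost surely. Tsybakov's condition with parameters $(\kappa,C_0)$ means that $P_X(0<|f^*|\le t)\le C_0t^\kappa$ for all $t>0$.

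Flipping deterministic labels independently with probability $\rho<1/2$ gives $|f^*|=1-2\rho$.

**Kernel setup** Let $k$ be a kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H$, and let $K$ be its Gram matrix on $X_1,\dots,X_n$. The interpolant of minimum $\mathcal H$-norm satisfies
$$\hat f_n(X_0)=\sum_{i=1}^n u_iY_i,\qquad u=K^{-1}\big(k(X_0,X_i)\big)_{i=1}^n .$$
We consider two settings.

*Setting E (Euclidean).* The kernel is $k(x,z)=e^{-|x-z|/b}$ on $\mathbb R^D$, and $\beta=1$. The law $P_X$ has a density with respect to volume on a $d$-dimensional embedded $C^1$ submanifold, and $\sup_{x,r}r^{-d}P_X(B(x,r))<\infty$. This includes every bounded density on $\mathbb R^d$ or on a compact submanifold.

*Setting S (spherical).* The law $P_X$ is the uniform measure $\nu$ on $\mathbb S^d\subset\mathbb R^{d+1}$, and $k$ is a dot-product kernel. Its eigenvalues $\lambda_\ell$ on spherical harmonics of degree $\ell$ are positive. For some $\beta>0$, the sequence $\ell^{d+\beta}\lambda_\ell$ has a positive finite limit along even $\ell$ and one along odd $\ell$.

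Setting S holds with $\beta=1$ for the Laplace kernel and for the NTK of fully connected ReLU networks with at least three layers [6, 10].

## 3 Theoretical Results

Unless stated otherwise, the results hold in both settings. Their constants do not depend on the input density, the manifold, the ambient dimension or the bandwidth.

### 3.1 Misclassification error

**Theorem 3.1 (Exact exponent under bounded noise).** *Fix $h\in(0,1)$ and let*
$$I=\frac{h^2}{2\beta(1-h^2)} .$$
*There is a sequence $\delta_d\to0$ such that the following holds for all sufficiently large $d$. Both the sequence and the threshold for $d$ depend only on $h$ and $\beta$.*

1. *If $|f^*|\ge h$ almost surely, then $\limsup_{n}R_n\le e^{-(I-\delta_d)d}$.*
2. *If $|f^*|=h$ almost surely, then $\liminf_{n}R_n\ge e^{-(I+\delta_d)d}$.*

Under random flips the interpolating classifier is therefore inconsistent, but only by an exponentially small amount. For comparison, a majority vote among $d$ noisy labels errs with exponent $\frac12\log\frac1{1-h^2}$ per vote. When $\beta=1$, the exponent $I$ is strictly larger for every $h$.

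The next theorem requires no margin.

**Theorem 3.2 (General noise).** *For every $f^*$,*
$$\limsup_n R_n\le\mathbb E\Big[|f^*(X)|\,e^{-d f^*(X)^2/(3\beta)}\Big]+d^{-cd}.$$
*Under Tsybakov's condition, the right-hand side is at most $C_1d^{-(1+\kappa)/2}$, where $C_1$ depends only on $\beta,\kappa,C_0$.*

### 3.2 Square loss error

In this subsection the labels may be real-valued.

**Theorem 3.3 (Noise cost in regression).** *Suppose that $\operatorname{Var}(Y\mid X)=\sigma^2$.*

1. *In Setting S with $f^*\in\mathcal H$, the lower and upper limits of $\mathbb E(\hat f_n(X_0)-f^*(X_0))^2$ as $n\to\infty$ are both*
$$\big(1+O(d^{-1/12})\big)\,\frac{\beta\sigma^2}{d}.$$
2. *In either setting, if $|Y|\le1$, the same holds for arbitrary $f^*$ after clipping $\hat f_n$ to $[-2,2]$, up to an additive $O(e^{-cd})$.*

In Setting S the ordered eigenvalues decay with exponent $\alpha=1+\beta/d$. The excess $(\alpha-1)\sigma^2$ predicted in [18] is thus correct to leading order.

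### 3.3 Interpolation weights

The preceding theorems follow from one statement about $u$. Put
$$\varepsilon=\frac{\beta}{d+\beta},\qquad\tau=\varepsilon^3 .$$
Let $\bar u$ be $u$ with each entry clipped to $[-\tau,\tau]$, and define
$$\Psi(u)=\big|\,|u|-\sqrt\varepsilon\,\big|+|u-\bar u| .$$

**Theorem 3.4 (Size and spread of the weights).** $\ \limsup_n\mathbb P\big(\Psi(u)>C\varepsilon^{7/12}\big)\le d^{-cd}$.

The interpolant has the variance of an average of $d/\beta$ labels, but it spreads its weight over many more. Its noise therefore has Gaussian tails even at deviations of constant size, which explains the exponent $I$.

**Remark 3.5 (Technical challenge).** A bound on $\mathbb E|u|^2$ yields only a polynomial bound on $R_n$. To identify an exponent, the exceptional designs must have probability smaller than every $e^{-Cd}$. We also cannot assume that $K$ is well conditioned. We show instead that it has few small eigenvalues, and use exchangeability to show that a typical test point barely interacts with their eigenvectors.

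## 4 Multiclass Classification

With $q$ classes, interpolate the one-hot labels and predict the class with the largest score. All scores use the same weights $u$.

**Proposition 4.1.** *Suppose that the largest conditional class probability exceeds all the others by at least $h$ almost surely. Then the probability of disagreeing with the Bayes rule has upper limit at most $(q-1)e^{-dh^2/(3\beta)}+d^{-cd}$.*

## 5 Conclusions

Memorizing noisy labels costs the Laplace kernel and the NTK about $\sigma^2/d$ in square loss. Under bounded noise, it costs an exponentially small amount in classification, with an explicit exponent. Our statements take $n\to\infty$ before $d\to\infty$, and we have not quantified the sample size at which they apply. For the NTK, we have treated only uniform inputs.

## A Probability Inequalities

Besides the inequalities of Hoeffding and Bernstein, we use the following results. Here $s\ge1$.

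**(I1) Talagrand's inequality [8].** Let $Z_i$ be i.i.d. in a separable Hilbert space with $\|Z_i\|\le U$. Put $V^2=\sum\mathbb E\|Z_i\|^2$ and $W^2=\sup_{\|g\|\le1}\sum\mathbb E\langle Z_i,g\rangle^2\le V^2$. With probability at least $1-e^{-s}$,
$$\Big\|\sum(Z_i-\mathbb EZ_i)\Big\|\le C(V+W\sqrt s+Us).$$

**(I2) Bennett's inequality [7].** For independent centered $|Z_i|\le U$ with total variance at most $v$,
$$\mathbb P\Big(\Big|\sum Z_i\Big|>y\Big)\le2\Big(\frac{ev}{Uy}\Big)^{y/U}.$$
For independent $Z_i\in[0,U]$, we have $\sum Z_i\le2\sum\mathbb EZ_i+CUs$ with probability at least $1-e^{-s}$.

**(I3) Decoupling [11].** For Banach-valued functions $f_{ij}$ and an independent copy $(X_i')$ of the sample,
$$\mathbb P\Big(\Big\|\sum_{i\ne j}f_{ij}(X_i,X_j)\Big\|>Cy\Big)\le C\,\mathbb P\Big(\Big\|\sum_{i\ne j}f_{ij}(X_i',X_j)\Big\|>y\Big).$$

**(I4) Kolmogorov's lower bound [23, Theorem 5.2.2].** For each $\delta>0$ there is $c_\delta>0$ with the following property. If independent centered $|Z_i|\le U$ have total variance $v$, and if $\sqrt v\le c_\delta y$ and $yU\le c_\delta v$, then $\mathbb P(\sum Z_i>y)\ge e^{-(1+\delta)y^2/(2v)}$.

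## B Normalization and Kernel Spectrum

Throughout, $n$ is sufficiently large, and the threshold may depend on $d$, $k$ and $P_X$. A sequence of events is *rare* if the upper limit of its probabilities is at most $d^{-cd}$.

Multiplying $k$ by a constant does not change $u$. We replace $k$ by $\varrho n^{\beta/d}k$, where $\varrho=b$ in Setting E and $\varrho$ is chosen below in Setting S. The norm $\|\cdot\|_{\mathcal H}$ refers to the rescaled kernel.

Let $K_+$ be the Gram matrix of $X_0,\dots,X_n$, and let $Q=K_+^{-1}$. Vectors in $\mathbb R^n$ are padded with a zero at index $0$. We write $f(\mathbf X)=(f(X_i))_{i=1}^n$. Block inversion gives
$$\Lambda:=\min_{v\in\mathbb R^n}\Big\|k_{X_0}-\sum_{i\ge1} v_ik_{X_i}\Big\|_{\mathcal H}^2=\frac1{Q_{00}},\qquad e_0-u=\Lambda Qe_0, \tag{1}$$
and the minimum is attained at $v=u$. By the reproducing property,
$$\Big|\sum_{i\ge0} v_if(X_i)\Big|\le\|f\|_{\mathcal H}\,(v^\top K_+v)^{1/2}. \tag{2}$$

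For the rest of this section, assume Setting S. Write $k=n^{-1}\sum_i\theta_i\,\varphi_i\otimes\varphi_i$ with orthonormal spherical harmonics $\varphi_i$. Define
$$\|f\|_n^2=n\int f^2\,d\nu,\qquad Tf=n\int k_zf(z)\,d\nu(z),$$
so that $T\varphi_i=\theta_i\varphi_i$. For $t>0$, let $\mathcal L_t=\operatorname{span}\{\varphi_i:\theta_i>t\}$ and
$$k^t=\frac1n\sum_{\theta_i\le t}\theta_i\,\varphi_i\otimes\varphi_i,\qquad \pi^t=\frac1n\sum_{\theta_i>t}\varphi_i\otimes\varphi_i .$$
Then $k_x=k_x^t+T\pi_x^t$. By the addition theorem, the following quantities do not depend on $x$:
$$N(t)=\|\pi^t_x\|_n^2=\frac{\#\{i:\theta_i>t\}}n,\qquad A(t)=\|k_x^t\|_{\mathcal H}^2=\frac1n\sum_{\theta_i\le t}\theta_i,\qquad M(t)=\|k_x^t\|_n^2=\frac1n\sum_{\theta_i\le t}\theta_i^2 .$$
Moreover, $|k^t(x,z)|\le k^t(x,x)=A(t)$, and $\|a\|_\infty\le\|a\|_n\sqrt{N(t)}$ for $a\in\mathcal L_t$.

The harmonics of degree $\ell$ have multiplicity $m_\ell\sim2\ell^{d-1}/(d-1)!$. Hence the number of eigenvalues of the original kernel above $y$ is asymptotic to a constant times $y^{\varepsilon-1}$ as $y\to0$. Choose $\varrho$ so that
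$$N(t)=(1+o(1))\frac{\varepsilon}{1-\varepsilon}\,t^{\varepsilon-1}\qquad(n\to\infty),$$
uniformly on every interval $(0,t_0]$. Integrating by parts, we obtain on such intervals
$$A(t)=(1+o(1))\,t^{\varepsilon},\qquad M(t)\le3\varepsilon t^{1+\varepsilon}. \tag{3}$$
For all $t$ we also have $N(t)\le C't^{\varepsilon-1}$ and $A(t)\le C't^\varepsilon/\varepsilon$, with $C'$ independent of $n$. Taking $t_0^\varepsilon\ge C'/\varepsilon$ gives
$$N(t)\le2\varepsilon t^{2\varepsilon-1},\qquad A(t)\le2t^{2\varepsilon}\qquad\text{for all }t\ge1. \tag{4}$$

## C Proofs of Main Results

### C.1 Proof of Theorem 3.4

We need six lemmas, which are proved in Appendix D. The first holds in both settings. For $0\le i\le n$, let $r_i=\min\{1,\,n^{1/d}\min_{j\ne i}|X_i-X_j|\}$.

**Lemma C.1.** *We have $K_+\succeq c'\operatorname{diag}(r_i^\beta)$, with $c'>0$ independent of $n$. Moreover:*

1. *For every bounded measurable $f$, $\sum_iu_if(X_i)-f(X_0)\to0$ in probability.*
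2. *For every $\delta>0$, $\lim_{y\downarrow0}\limsup_n\mathbb P\big(\sum_{i:r_i<y}u_i^2>\delta\big)=0$.*

The next four lemmas concern Setting S.

**Lemma C.2.** *There is an absolute constant $c_0>0$ with the following property. Let $t,s\ge1$ satisfy $\varepsilon t^{2\varepsilon-1}s\le c_0$. Fix $a\in\mathcal L_t$ and a set of at least $n/3$ training indices. With probability at least $1-6e^{-s}$, some $v$ supported on these indices satisfies*
$$|v|\le C\|a\|_n,\qquad\Big\|Ta-\sum_i v_ik_{X_i}\Big\|_{\mathcal H}\le Ct^\varepsilon\sqrt s\,\|a\|_n .$$
*In addition, $\mathbb E\Lambda^8\le C$.*

**Lemma C.3.** *We have $\mathbb E|u|^4\le C$. If $\Pi$ is the projection onto the eigenspaces of $K_+$ with eigenvalue below $\varepsilon^{1/6}$, then the event $|\Pi u|+|\Pi e_0|>\varepsilon$ is rare.*

Given $X_0=x$, define the equivalent kernel and its truncation by
$$S=\frac1n\sum_i\frac{\theta_i}{1+\theta_i}\varphi_i(x)\varphi_i,\qquad w=S\,\mathbb I\{|S|\le\tau\},\qquad\Delta=S-w .$$
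Note that $k_x=S+TS$. Our approximation to $u$ is $\tilde u=w(\mathbf X)$.

**Lemma C.4.** $\|\Delta\|_n^2\le d^{-d/5}$.

The asymptotics of $N$ and dominated convergence give
$$\|S\|_n^2\to\varepsilon\int_0^\infty\frac{\theta^{\varepsilon}}{(1+\theta)^2}\,d\theta=\frac{\pi\varepsilon^2}{\sin\pi\varepsilon}.$$
Thus $\mathbb E|\tilde u|^2=\|w\|_n^2=\varepsilon+O(\varepsilon^3)$. For the rest of this subsection, fix
$$t=\varepsilon^{-1/2},\qquad s=\varepsilon^{-1}\log(1/\varepsilon).$$
Events of probability $Ce^{-s}$ are rare. By (3) and (4),
$$|A(t)-1|\le\varepsilon\log(1/\varepsilon),\qquad N(t)\le C\varepsilon^{3/2},\qquad M(t)\le C\varepsilon^{1/2}. \tag{5}$$
Since $\tilde u_i^2\le\tau^2$, Bernstein's inequality shows that, outside a rare event,
$$\big|\,|\tilde u|^2-\varepsilon\,\big|\le\varepsilon^2. \tag{6}$$
With expectations conditional on $X_0$, put
$$G=\sum_j\big(\tilde u_jk^t_{X_j}-\mathbb E[\tilde u_jk^t_{X_j}]\big),\qquad a=\sum_j\big(\tilde u_j\pi^t_{X_j}-\mathbb E[\tilde u_j\pi^t_{X_j}]\big).$$

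**Lemma C.5.** *Outside a rare event, $\|G\|_{\mathcal H}\le C\sqrt\varepsilon$ and $|G(\mathbf X)-\tilde u|\le C\varepsilon^{3/4}$.*

The last lemma connects the two settings.

**Lemma C.6.** *In Setting E, order the entries of $u$ by the distance of $X_i$ from $X_0$, and append zeros. The resulting sequence converges in distribution in $\ell_2$, and the limit law depends only on $d$.*

We first prove the theorem in Setting S. All estimates below hold outside a fixed number of rare events.

*Step 1: correcting the low frequencies.* Write $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ is the orthogonal projection of $\Delta$ onto $\mathcal L_t$. Since $\sum_j\tilde u_jk_{X_j}=Tw+G+Ta$,
$$k_x-\sum_j\tilde u_jk_{X_j}=(S-G+T\Delta_2)+T(\Delta_1-a). \tag{7}$$

Split $a=a'+a''$ according to the two halves of the sample. Apply (I1) to each half in the norm $\|\cdot\|_n$. Here $V^2\le2\varepsilon N(t)$ and $U\le\tau$. Also $W\le\tau$, because $|w|\le\tau$ and $z\mapsto\langle\pi_z^t,f\rangle_n$ is the projection of $f$ onto $\mathcal L_t$. Hence $\|a'\|_n$ and $\|a''\|_n$ are at most $C\varepsilon^{5/4}$.

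Conditionally on the first half, apply Lemma C.2 to $\Delta_1-a'$ using the second half. Then apply it to $-a''$ with the roles reversed. This yields
$$T(\Delta_1-a)=\sum_jv_jk_{X_j}+g,\qquad|v|\le C\varepsilon^{5/4},\qquad\|g\|_{\mathcal H}^2\le C\varepsilon^{3/2}\log(1/\varepsilon).$$

*Step 2: the error in the Gram norm.* Let $\zeta=u-\tilde u-v$. Evaluating (7) on the sample gives
$$K\zeta=\big(\tilde u-G(\mathbf X)\big)+(\Delta+T\Delta_2)(\mathbf X)+g(\mathbf X).$$
The first term has norm at most $C\varepsilon^{3/4}$ by Lemma C.5. The second has expected squared norm at most $(1+t)^2\|\Delta\|_n^2$, so its norm is at most $\varepsilon$ by Lemma C.4 and Markov's inequality.

Take the inner product with $\zeta$ and bound the third term by (2). We get $\zeta^\top K\zeta\le C\varepsilon^{3/4}|\zeta|+\|g\|_{\mathcal H}(\zeta^\top K\zeta)^{1/2}$, and therefore
$$\zeta^\top K\zeta\le C\varepsilon^{3/4}|\zeta|+C\varepsilon^{3/2}\log(1/\varepsilon). \tag{8}$$

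*Step 3: the small eigenvalues.* By (2), the vector $(G(X_i))_{i=0}^n$ has $\Pi$-projection of norm at most $\varepsilon^{1/12}\|G\|_{\mathcal H}\le C\varepsilon^{7/12}$. This vector is within $C\varepsilon^{3/4}$ of $\tilde u+G(X_0)e_0$, and $|G(X_0)|\le\|G\|_{\mathcal H}\sqrt{A(t)}\le1$. Lemma C.3 now gives $|\Pi\tilde u|\le C\varepsilon^{7/12}$, and then $|\Pi\zeta|\le C\varepsilon^{7/12}$. Together with (8),
$$|\zeta|^2\le|\Pi\zeta|^2+\varepsilon^{-1/6}\zeta^\top K\zeta\le C\varepsilon^{7/6}+C\varepsilon^{7/12}|\zeta| .$$
Thus $|u-\tilde u|\le C\varepsilon^{7/12}$. Clipping is the projection onto $[-\tau,\tau]^n$, so $|u-\bar u|\le|u-\tilde u|$. With (6), this proves the theorem in Setting S.

*Step 4: Setting E.* The Laplace kernel with uniform inputs on $\mathbb S^d$ belongs to both settings. The map $\Psi$ is continuous on $\ell_2$ and invariant under permutations. By Lemma C.6 and the portmanteau theorem, the common limit $u^\infty$ satisfies $\mathbb P(\Psi(u^\infty)>C\varepsilon^{7/12})\le d^{-cd}$. Applying the portmanteau theorem again, to the closed set $\{\Psi\ge2C\varepsilon^{7/12}\}$, proves the claim for every distribution in Setting E. ∎

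### C.2 Proofs of Theorems 3.1–3.3 and Proposition 4.1

Let $\xi_i=Y_i-f^*(X_i)$ and write
$$\hat f_n(X_0)=f^*(X_0)+B_n+\sum_iu_i\xi_i .$$
For bounded $f^*$, Lemma C.1 gives $B_n\to0$ in probability. Let $\mathcal G=\{\Psi(u)\le C\varepsilon^{7/12}\}$, whose complement is rare. Both $B_n$ and $\mathcal G$ depend only on the inputs. Given the inputs, the $\xi_i$ are independent and centered.

*Theorem 3.1.* Put $\gamma=\varepsilon^{1/24}$ and condition on inputs in $\mathcal G\cap\{|B_n|\le\gamma\}$. By Hoeffding's inequality, $|\sum(u_i-\bar u_i)\xi_i|\le\gamma$ except with probability $2\exp(-c\varepsilon^{-13/12})$.

Let $Z=-\operatorname{sign}(f^*(X_0))\sum\bar u_i\xi_i$. Outside this exceptional event, a sign error implies $Z\ge h-2\gamma$, and $Z>h+2\gamma$ implies a sign error. The summands of $Z$ are bounded by $2\tau=o(\varepsilon)$. Their total variance is at most
$$(1-h^2)|\bar u|^2=(1+o(1))(1-h^2)\beta/d,$$
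with equality if $|f^*|=h$.

Bernstein's inequality gives $\mathbb P(Z\ge h-2\gamma)\le e^{-(I-o(1))d}$. If $|f^*|=h$, then (I4) gives $\mathbb P(Z>h+2\gamma)\ge e^{-(I+o(1))d}$. Both $d^{-cd}$ and $\exp(-c\varepsilon^{-13/12})$ are negligible on this scale. Finally, $R_n$ lies between $h$ and $1$ times the probability of a sign error. ∎

*Theorem 3.2.* On $\mathcal G$ we have $2|u|^2\le3\beta/d$. If also $|B_n|\le\delta$, Hoeffding's inequality bounds the conditional probability of a sign error by $\exp(-d(|f^*(X_0)|-\delta)_+^2/(3\beta))$. Let $n\to\infty$ and then $\delta\to0$. For the second claim, sum over the region $0<|f^*|\le d^{-1/2}$ and the shells $2^jd^{-1/2}<|f^*|\le2^{j+1}d^{-1/2}$, $j\ge0$. ∎

*Theorem 3.3.* The unclipped risk equals $\mathbb EB_n^2+\sigma^2\mathbb E|u|^2$. In part 1, $\mathbb EB_n^2\le\|f^*\|_{\mathcal H}^2\,\mathbb E\Lambda$, which tends to zero because the rescaled norm of a fixed function does. On $\mathcal G$, $|u|^2=\varepsilon(1+O(\varepsilon^{1/12}))$. By Lemma C.3, the complement contributes at most $C\,\mathbb P(\mathcal G^c)^{1/2}$ to $\mathbb E|u|^2$.

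In part 2, clipping is bounded and Lipschitz, so $B_n$ can be dropped in the limit and $\mathcal G^c$ contributes at most $9d^{-cd}$. Clipping then acts only when $|\sum u_i\xi_i|>1$. On $\mathcal G$, Hoeffding's inequality shows that this changes the second moment by $O(e^{-cd})$. ∎

*Proposition 4.1.* For each pair of classes $j,j'$, apply the argument for Theorem 3.2 to the labels $\mathbb I\{Y=j\}-\mathbb I\{Y=j'\}\in[-1,1]$. The event $\mathcal G$ is the same for all pairs. Given the inputs, take a union bound over the $q-1$ competitors of the Bayes class. ∎

## D Proofs of Lemmas in the Appendix

### D.1 Proof of Lemma C.1

Let $D$ be the ambient dimension. Take a smooth positive definite function $\chi$ on $\mathbb R^D$, supported in the open unit ball, with $\chi(0)=1$. Put $\psi=\sum_{j\ge0}2^{-j\beta}\chi(2^j\cdot)$ and $\Sigma=\operatorname{diag}(r_i^\beta)$. In the Gram matrix of the $j$th term, a point with no neighbor within distance $2^{-j}$ forms its own diagonal block. Summing over $j$, the Gram matrix of $\psi$ dominates a constant times $n^{-\beta/d}\Sigma$.

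The Fourier transform of $\psi$ is $O((1+|\omega|)^{-D-\beta})$. In Setting E, it follows that a multiple of the unscaled kernel dominates $\psi$. In Setting S, the RKHS of $\psi$ lies in the Sobolev space $H^{(d+1+\beta)/2}(\mathbb R^{d+1})$, whose traces lie in $H^{(d+\beta)/2}(\mathbb S^d)=\mathcal H$. Aronszajn's inclusion theorem [5] then gives the same domination. Hence $K_+\succeq c'\Sigma$, and
$$Q\Sigma Q\preceq Q/c'\preceq\Sigma^{-1}/c'^2. \tag{9}$$

Below, $C'$ does not depend on $n$. For $y\le1$, a union bound gives $\mathbb P(r_0<y\mid X_0)\le C'y^d$. In particular, $1/r_0$ is bounded in probability. So is $\Lambda$. In Setting S this follows from Lemma C.2. In Setting E it follows from $\Lambda\le2n^{1/d}\min_{i\ge1}|X_i-X_0|$ and Lebesgue's differentiation theorem.

For part 1, write $f=f_1+g$, where $f_1$ is smooth and compactly supported and $\mathbb Eg(X_0)^2$ is arbitrarily small. The error for $f_1$ is at most $\|f_1\|_{\mathcal H}\sqrt\Lambda$, which tends to zero in probability. With $\mathbf g=(g(X_i))_{i=0}^n$, the error for $g$ has magnitude $\Lambda|(Q\mathbf g)_0|$ by (1). Exchangeability and (9) give
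$$\mathbb E\big[r_0^\beta(Q\mathbf g)_0^2\big]\le C'\,\mathbb E\big[r_0^{-\beta}g(X_0)^2\big]\le C'\,\mathbb Eg(X_0)^2 .$$
This proves part 1.

For part 2, (9) gives $\sum_jr_j^\beta Q_{ji}^2\le C'r_i^{-\beta}$. Sum over the $i$ with $r_i<y$ and use exchangeability:
$$\mathbb E\Big[r_0^\beta\sum_{i:r_i<y}Q_{0i}^2\Big]\le C'\,\mathbb E\big[r_0^{-\beta}\,\mathbb I\{r_0<y\}\big]\le C'y^{d-\beta}.$$
The claim follows because $u_i=-\Lambda Q_{0i}$ for $i\ge1$. ∎

### D.2 Proof of Lemma C.2

Let $t_j=16^jt$ and $s_j=2^js$, and let $J$ be the first index with $\mathcal L_{t_J}=\{0\}$. Since $\max\theta_i\le n^2$, we have $2^J\le2\sqrt n$. From the allowed indices, choose disjoint groups $I_0,\dots,I_{J-1}$ with $|I_j|=\lfloor n2^{-j}/6\rfloor$. Put $\mu_j=n/|I_j|\le12\cdot2^j$. For $\varepsilon\le1/4$, (4) gives
$$\mu_js_jN(t_j)\le24c_0. \tag{10}$$

Start with $a_0=a$. Given $a_j\in\mathcal L_{t_j}$, set $v_i=\mu_ja_j(X_i)$ for $i\in I_j$, and define
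$$g_j=\sum_{i\in I_j}\big(v_ik^{t_{j+1}}_{X_i}-\mathbb E[v_ik^{t_{j+1}}_{X_i}]\big),\qquad a_{j+1}=-\sum_{i\in I_j}\big(v_i\pi^{t_{j+1}}_{X_i}-\mathbb E[v_i\pi^{t_{j+1}}_{X_i}]\big).$$
Expectations are conditional on the earlier groups. The mean of $\sum_{I_j}v_ik_{X_i}$ is $Ta_j$, so
$$Ta_j-\sum_{i\in I_j}v_ik_{X_i}=Ta_{j+1}-g_j .$$
Since $a_J=0$, telescoping gives $Ta-\sum_iv_ik_{X_i}=-\sum_jg_j$.

We have $\sum_{I_j}\mathbb Ev_i^2=\mu_j\|a_j\|_n^2$ and $|v_i|\le\mu_j\|a_j\|_n\sqrt{N(t_j)}$. Use (I1) with $W\le V$, the second part of (I2), and (10). With conditional probability at least $1-3e^{-s_j}$,
$$\sum_{i\in I_j}v_i^2\le C\mu_j\|a_j\|_n^2,\qquad\|g_j\|_{\mathcal H}\le C\sqrt{A(t_{j+1})\mu_js_j}\,\|a_j\|_n,\qquad\|a_{j+1}\|_n\le C\sqrt{N(t_{j+1})\mu_js_j}\,\|a_j\|_n .$$
For small $c_0$, the last factor is at most $1/8$. By (4), $\sqrt{A(t_{j+1})\mu_js_j}\le C4^jt^\varepsilon\sqrt s$. Summing the geometric series proves both bounds, and the failure probability is at most $3\sum_je^{-s_j}\le6e^{-s}$.

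Finally, for any $t\ge1$, apply the result with $a=\pi^t_{X_0}$ and $s=c_0t^{1-2\varepsilon}/\varepsilon\ge\sqrt t$. With probability at least $1-6e^{-\sqrt t}$,
$$\sqrt\Lambda\le\sqrt{A(t)}+Ct^\varepsilon\sqrt{sN(t)}\le Ct^{1/4}.$$
Integrating this tail bound gives $\mathbb E\Lambda^8\le C$. ∎

### D.3 Proof of Lemma C.3

For $0<y\le1/4$, put $t=(4y)^{1/\varepsilon}$. Then $K_+\succeq A(t)\,\mathrm{Id}+H$, where $H$ is the off-diagonal part of the Gram matrix of $k^t$. By (3), $A(t)\ge2y$ and $\mathbb E\|H\|_F^2=(n+1)M(t)\le(n+1)t^{1+\varepsilon}$.

By Weyl's monotonicity principle, $K_+$ has at most $\|H\|_F^2/y^2$ eigenvalues below $y$. The expected fraction of such eigenvalues is therefore at most
$$16\,t^{1-\varepsilon}=16(4y)^{d/\beta}.$$
By exchangeability, $\mathbb E(Q^m)_{00}=\mathbb E\operatorname{tr}Q^m/(n+1)\le C$ for $1\le m\le8$. Likewise,
$$\mathbb E|\Pi e_0|^2\le16(4\varepsilon^{1/6})^{d/\beta}.$$

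Jensen's inequality gives $|Qe_0|^8\le(Q^8)_{00}$. By (1) and Lemma C.2,
$$\mathbb E|u|^4\le\big(\mathbb E\Lambda^8\;\mathbb E(Q^8)_{00}\big)^{1/2}\le C .$$
Next, $\Pi u=\Pi e_0-\Lambda\Pi Qe_0$ and $|\Pi Qe_0|^2\le|\Pi e_0|\,|Q^2e_0|$. Two applications of the Cauchy–Schwarz inequality give
$$\mathbb E\big(|\Pi u|+|\Pi e_0|\big)\le C(4\varepsilon^{1/6})^{d/(4\beta)} .$$
Markov's inequality completes the proof. ∎

### D.4 Proof of Lemma C.4

Let $P_\ell$ be the Gegenbauer polynomial of $\mathbb S^d$, normalized by $P_\ell(1)=1$. By the addition theorem,
$$S(z)=\sum_\ell c_\ell P_\ell(x^\top z),\qquad0\le c_\ell\le\frac{m_\ell}n,\qquad\sum_\ell c_\ell\le A(1)+N(1)\le3 .$$
Let $\ell_0$ be the largest integer with $\sum_{\ell<\ell_0}m_\ell\le\tau n/2$. Then $n/\ell_0^d\to4/(\tau\,d!)$, and the degrees below $\ell_0$ contribute at most $\tau/2$ to $|S|$.

We use two classical facts [24, Theorems 7.32.2 and 8.1.1]. First, $|P_\ell(\cos\vartheta)|\le C_d(\ell\vartheta)^{-(d-1)/2}$ for $0<\vartheta\le\pi/2$, where $C_d$ depends only on $d$. Second, locally uniformly in $y$,
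$$P_\ell(\cos(y/\ell))\to\Phi(y)=\int_{-1}^1\cos(yr)f(r)\,dr,$$
where $f$ is the probability density proportional to $(1-r^2)^{(d-3)/2}$.

The derivative $f^{(16)}$ is bounded in absolute value by a sum of terms
$$Cd^{\,j+1/2}|r|^{2j-16}(1-r^2)^{(d-3)/2-j},\qquad8\le j\le16,$$
each with integral at most $Cd^8$. Sixteen integrations by parts give $|\Phi(y)|\le Cd^8y^{-16}$, which is at most $Cd^{-4}$ for $y\ge d^{3/4}$.

Use the first fact for large $\ell\vartheta$ and the second on the remaining bounded range. For large $n$, we obtain $|P_\ell(\cos\vartheta)|\le\tau/6$ whenever $\ell\ge\ell_0$ and $d^{3/4}/\ell_0\le\vartheta\le\pi/2$. By parity, $|S|\le\tau$ outside the two caps of angular radius $d^{3/4}/\ell_0$ around $\pm x$. Their total measure is at most $(d^{3/4}/\ell_0)^d$. Since $|S|\le3$,
$$\limsup_n\|\Delta\|_n^2\le\frac{36\,d^{3d/4}}{\tau\,d!}\le\frac{36}\tau\big(e\,d^{-1/4}\big)^d<d^{-d/5}. \qquad∎$$

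### D.5 Proof of Lemma C.5

Apply (I1) to $G$, using $|w|\le\tau$ and (5). In $\mathcal H$ the parameters satisfy $V^2\le2\varepsilon A(t)$, $W^2\le\tau^2t$ and $U\le2\tau$. In $\|\cdot\|_n$ they satisfy $V^2\le2\varepsilon M(t)$, $W^2\le\tau^2t^2$ and $U\le\tau$. Outside a rare event,
$$\|G\|_{\mathcal H}\le C\sqrt\varepsilon,\qquad\|G\|_n\le C\varepsilon^{3/4}. \tag{11}$$

Put $m(z)=\int w\,k^t_z\,d\nu$ and $F(z,z')=w(z')k^t(z,z')-m(z)$. Then
$$G(X_i)=A(t)\tilde u_i-m(X_i)+b_i,\qquad b_i=\sum_{j\ne i}F(X_i,X_j).$$
We have $\mathbb E|m(\mathbf X)|^2=O(n^{-2})$. By (5) and (6), it remains to show that $|b|\le C\varepsilon^{3/4}$.

By (I3), we may replace $b_i$ with $G(X_i')-F(X_i',X_i)$. Since
$$\mathbb E\sum_iF(X_i',X_i)^2\le\|w\|_n^2M(t)/n\to0,$$
it suffices to bound $\sum_iG(X_i')^2$.

For fixed $z$, the variable $G(z)$ is a sum of independent centered terms bounded by $4\tau$. Its variance $v(z)$ satisfies
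$$v(z)\le\tau^2M(t)\le\tau^2,\qquad n\int v\,d\nu\le\|w\|_n^2M(t)\le1 .$$
Inequality (I2) gives
$$\mathbb P\big(|G(z)|>8\tau s\big)\le2\Big(\frac{v(z)}{e\tau^2}\Big)^{2s}\le\frac{2e^{-2s}v(z)}{\tau^2}.$$
Summing over $i$, we find that $\max_i|G(X_i')|\le8\tau s$ except with probability $2\tau^{-2}e^{-2s}$.

Now condition on $G$ and apply the second part of (I2) to the variables $\min\{G(X_i')^2,64\tau^2s^2\}$. With (11), outside a rare event,
$$\sum_iG(X_i')^2\le2\|G\|_n^2+C\tau^2s^3\le C\varepsilon^{3/2}. \qquad∎$$

### D.6 Proof of Lemma C.6

Order the points $n^{1/d}(X_i-X_0)$ by norm and call them $z_1^n,z_2^n,\dots$. Almost surely, $X_0$ is a Lebesgue point at which the density is positive. Given $X_0$, these points therefore converge in distribution to the ordered points $z_1,z_2,\dots$ of a homogeneous Poisson process on the tangent space. By Skorokhod's theorem, we may assume that $z_j^n\to z_j$ almost surely for every $j$. Fix such a realization. Then $r_j$ has a positive limit for each $j$.

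Let $L=bn^{1/d}$ and $p=(D+1)/2$. In the new coordinates the kernel is
$$Le^{-|z|/L}=c_D\int e^{\mathrm i\omega^\top z}(L^{-2}+|\omega|^2)^{-p}\,d\omega .$$
For a finitely supported $v$ with $\sum v_j=1$, the objective in (1) converges to
$$\mathcal E(v)=2\sum_jv_j|z_j|-\sum_{i,j}v_iv_j|z_i-z_j|=\Big\|\sum_jv_j\phi_{z_j}\Big\|^2 .$$
Here $\phi_z(\omega)=1-e^{\mathrm i\omega^\top z}$, and the norm is that of $L^2(c_D|\omega|^{-2p}d\omega)$.

Let $v^m$ minimize $\mathcal E$ among such vectors supported on $\{1,\dots,m\}$. The minimal values $\mathcal E_m$ decrease to a limit $\mathcal E_\infty$. We claim that
$$\liminf_n\Lambda\ge\mathcal E_\infty. \tag{12}$$

To prove this, we may assume $\mathcal E_\infty>0$. Let $\phi_*$ be the element of least norm in the closed real affine hull of the $\phi_{z_j}$, and put $f(z)=1-\langle\phi_z,\phi_*\rangle/\mathcal E_\infty$. Then $f(0)=1$, and $f(z_j)=0$ for all $j$ by orthogonality. For functions of the form $g(z)=g(0)+\int(e^{\mathrm i\omega^\top z}-1)\hat g(\omega)\,d\omega$, define
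$$|g|_*^2=c_D^{-1}\int|\hat g|^2|\omega|^{2p}\,d\omega .$$
Then $|f|_*^2=1/\mathcal E_\infty$.

We next make $f$ compactly supported. Let $\chi$ be a smooth cutoff equal to one near the origin, and let $\chi_R=\chi(\cdot/R)$. Given $g$ with $g(0)=0$, split $\hat g$ at $|\omega|=1$.

- Because $2p>D$, the high-frequency part is an $H^p$ function plus a constant, both of size $O(|g|_*)$.
- Because $2p-2<D$, the low-frequency part and each of its derivatives are $O(|g|_*)$ on the support of $\chi$.

Thus $\|\chi g\|_{H^p}\le C'|g|_*$. By scaling, $|\chi_Rg|_*\le C'|g|_*$ for every $R$.

Also $|\chi_R|_*^2=O(1/R)$, so $|\chi_Rg-g|_*\to0$ whenever $g$ is a Schwartz function plus a constant. Such functions are dense for $|\cdot|_*$, so the convergence holds for $f$ as well.

Fix $R$. The function $\chi_Rf$ belongs to $H^p$ and is continuous. Only boundedly many of the $z_j^n$ lie in its support, and its values there tend to zero. Subtracting vanishing multiples of small smooth bumps centered at these points gives functions $f_n\to\chi_Rf$ in $H^p$, with $f_n(0)=1$ and $f_n(z_j^n)=0$ for all $j$. Their RKHS norms tend to $|\chi_Rf|_*$. By (1) and (2), $1\le\|f_n\|_{\mathcal H}^2\Lambda$. Letting $n\to\infty$ and then $R\to\infty$ proves (12).

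The objective in (1) at $v^m$ exceeds $\Lambda$ by $(u-v^m)^\top K(u-v^m)$. Lemma C.1 and (12) therefore give
$$\limsup_n\;c'\sum_jr_j(u_j-v_j^m)^2\le\mathcal E_m-\mathcal E_\infty. \tag{13}$$
Letting $m\to\infty$ shows that each $u_j$ converges to $u_j^\infty:=\lim_mv_j^m$. For every $y>0$, (13) also gives
$$\sum_{j>m}u_j^2\le\frac{\mathcal E_m-\mathcal E_\infty+o(1)}{c'y}+\sum_{j:r_j<y}u_j^2 .$$
By part 2 of Lemma C.1, these tails vanish in probability as $n\to\infty$ and then $m\to\infty$. Hence $u\to u^\infty$ in $\ell_2$ in probability.

Each $v^m$ is unchanged by linear isometries and dilations of the configuration. The law of $u^\infty$ is therefore the one generated by the unit-intensity Poisson process on $\mathbb R^d$, and it depends only on $d$. ∎
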